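# Spectral Descent Gives ReLU Networks a Nearly Optimal Margin on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on clean data tend to place their decision boundary very close to that data. We prove that a change of optimizer can prevent this, with the same loss and no adversarial training. Take any $n$ labeled points in the unit ball of $\mathbb R^d$, with affine dimension $q$ and with distance $\Delta$ between the two classes. No classifier has a margin above $\Delta/2$ in the input space. We show that spectral descent with momentum (Muon), applied to the cross-entropy loss of a randomly initialized, centered ReLU network, reaches the margin $c\Delta/\sqrt{\min\{q,\log n\}}$ in $O(n)$ steps. For constant $\Delta$, the width is nearly linear in $n+d$. For plain ReLU networks of fixed depth, the spectral flow keeps a certified margin of order $(\Delta^2/\log n)^4$ for all time. Finally, we give datasets on which replacing the spectral step by a Euclidean step, with nothing else changed, lowers the margin from $1/\sqrt{\log n}$ to $n^{-1/2+o(1)}$.

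## 1 Introduction

A neural network can be accurate on its data and still change its prediction under a very small perturbation of that data (Szegedy et al., 2014). This happens even at the training points, and even when the classes are far apart. In that case the data leave room for a robust classifier, and the training procedure does not use it.

Nar et al. (2019) traced this failure to the cross-entropy loss acting on low-rank features. They proposed *differential training*, in which the loss is evaluated on pairs of points from opposite classes, and proved that it finds the largest margin among linear classifiers. For neural networks their evidence was experimental, and they reported that the direct analogue of their linear loss gave poor margins.

Later theory has been mostly negative: gradient descent selects non-robust ReLU networks even on nearly orthogonal data. The positive question has remained. Is there a gradient method that sees only the clean training points and gives a ReLU network nearly the largest possible margin, whatever the dataset?

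We show that there is, and that it is already in use. Gradient descent measures a change of weights in the Frobenius norm, while spectral descent measures it in the operator norm. A Frobenius budget has to be divided among the training points, so a faint feature that all of them share is cheaper than their individual neighborhoods. An operator-norm budget can be spent in many orthogonal directions at once.

### 1.1 Our contributions

1. We prove that Muon reaches the optimal input margin up to a factor $O(\sqrt{\min\{q,\log n\}})$ on every dataset (Theorem 1). The loss may be either the cross-entropy or the differential logistic loss. On data of bounded rank the margin is optimal up to a constant.

2. We show that this robustness carries over to test points, with a sample size that does not involve the ambient dimension (Corollary 1).

3. For plain ReLU networks with any fixed number $L\ge2$ of hidden layers, we prove a margin that is polynomial in $\Delta^2/\log n$. Along the spectral flow it is certified by the norms of the weights, and it persists as the loss tends to zero (Theorem 2).

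4. We prove that the optimizer makes the difference. With the same data, network, initialization, loss and hyperparameters, Euclidean steps produce adversarial examples of size $n^{-1/2+o(1)}$ (Theorem 3).

### 1.2 Related Works

Vardi et al. (2022) proved that gradient flow leads two-layer ReLU networks to non-robust solutions on nearly orthogonal data. Frei et al. (2023) and Li et al. (2025) obtained related results for clusters. Melamed et al. (2023) and Rabinovich and Weiss (2026) studied the sensitivity that random initialization leaves in directions orthogonal to low-rank data. Our guarantees cover perturbations in those directions too.

The closest positive results need special data. Min and Vidal (2025) proved that gradient flow learns a robust classifier for Gaussian mixtures with orthonormal means, using a polynomial ReLU activation. Li et al. (2025) obtained robustness on nearly orthogonal clusters by supplying cluster labels. For general separated data, Gao et al. (2019) and Zhang et al. (2020) analyzed adversarial training, with guarantees relative to the attack used in training. To our knowledge, no comparable guarantee on arbitrary data was known for a finite ReLU network trained on clean points.

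The nearest-neighbor rule has the optimal margin by construction, and narrow radial kernels imitate it. Radhakrishnan et al. (2023) showed that certain activations yield this rule at infinite width and depth. Lipschitz-constrained networks can represent robust classifiers (Anil et al., 2019; Béthune et al., 2022), but these results do not show that training finds them.

Spectral descent is due to Carlson et al. (2015), and Muon to Jordan et al. (2024). For linear models, Faghri et al. (2021) linked the geometry of the optimizer to robustness, and Fan et al. (2025) identified the implicit bias of Muon. Tsilivis et al. (2025), extending Lyu and Li (2020), showed that steepest descent increases a normalized margin of homogeneous networks. We use their argument in Theorem 2, where our contribution is the size of that margin. Yan et al. (2026) studied Muon within adversarial training.

Our proofs use the kernels of random networks (Daniely et al., 2016) and their description by branching processes (Liang and Tran-Bach, 2022). They also use the margin of the tangent model (Ji and Telgarsky, 2020) and a symmetric initialization (Chizat et al., 2019).

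## 2 Spectral Descent Attains a Nearly Optimal Margin

**Data.** The points $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$ and have labels $y_i\in\{\pm1\}$. Points with different labels are at least $\Delta\in(0,2]$ apart, and all points lie in an affine subspace of dimension at most $q$, where $q\ge1$. Put
$$D=\min\{q,\,1+\log n\},\qquad K=\lceil 64D/\Delta^2\rceil .$$
The *margin* of a classifier $\operatorname{sign}(f-b)$ is the largest $r$ such that $y_i(f(x)-b)>0$ whenever $\|x-x_i\|<r$.

**Network.** There are $L\ge2$ hidden layers of even width $m$:
$$h_0(x)=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad h_l=\frac{\sigma(\sqrt m\,W_lh_{l-1})}{\sqrt m},\qquad f(W,x)=W_{L+1}h_L .$$
We use two normalizations of the ReLU:

- *plain:* $\sigma(z)=z_+/\tau$ with $\tau^2=\frac12$;
- *centered:* $\sigma(z)=\big(z_+-\frac1{\sqrt{2\pi}}\big)/\tau$ with $\tau^2=\frac12-\frac1{2\pi}$, as in Arpit et al. (2016) and Agarwal et al. (2021).

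Let $\lambda=1/(2\tau^2)$, which equals $1$ in the first case and $\pi/(\pi-1)$ in the second.

The initial matrices $W_1^0,\dots,W_L^0$ have independent $\mathcal N(0,1/m)$ entries, except that the lower half of $W_L^0$ copies its upper half. The output layer starts at $W^0_{L+1}=m^{-1/2}(1,\dots,1,-1,\dots,-1)$. Hence $f(W^0,\cdot)\equiv0$.

**Loss.** For a logit scale $\beta>0$, let
$$\mathcal L(W)=\sum_e\log\big(1+e^{-\beta s_e(W)}\big),$$
and let $N$ be the number of terms.

- For the *cross-entropy loss*, $s_i=y_if(W,x_i)$, $N=n$ and $b=0$.
- For the *differential loss*, there is a term $s_{ij}=\frac12(f(W,x_i)-f(W,x_j))$ for every pair with $y_i=1$ and $y_j=-1$. The threshold $b$ is midway between the smallest output on the positive class and the largest output on the negative class.

In both cases $y_i(f(W,x_i)-b)\ge\min_es_e$.

**Optimizer.** For a matrix with reduced singular value decomposition $A\Sigma B^\top$, let $\operatorname{polar}(A\Sigma B^\top)=AB^\top$. Muon with momentum $\mu\in[0,1)$ starts from $M^{-1}=0$ and updates every layer with the same step size:
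$$M^t=\mu M^{t-1}-\nabla\mathcal L(W^t),\qquad W_l^{t+1}=W_l^t+\eta\operatorname{polar}(M_l^t).\tag{1}$$
Gradients are computed by back-propagation, with any fixed value $\sigma'(0)\in[0,1/\tau]$.

Throughout, $\delta\in(0,1)$. The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$.

**Theorem 1.** *Train the centered network with $L=1+\lceil\log_\lambda(2K)\rceil$ hidden layers by (1), using either loss. Assume that*
$$m\ge K^C(n+d)\log(2n/\delta),\qquad \beta\eta\le c(1-\mu).$$
*Then, with probability at least $1-\delta$ over the initialization, every iterate with $CN/(\beta\eta)\le t\le K^{-C}/\eta$ has margin at least*
$$r=\frac{c\,\Delta}{\sqrt{\min\{q,\,1+\log n\}}}.$$

**Remark 1.** With $\beta\eta=c(1-\mu)$, cross-entropy training reaches this margin in $O(n/(1-\mu))$ steps. The range of iterations is nonempty once $\beta\ge2CnK^C$, and its upper end grows in proportion to $\beta$. The polar factor need not be exact. Any $O_l$ with $\|O_l\|_{\rm op}\le1$ may replace it, provided $\langle M_l,O_l\rangle$ is at least half the nuclear norm of $M_l$.

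**Corollary 1.** *Let the data be drawn independently from a distribution on the unit ball whose two classes have supports at least $\Delta$ apart, inside an affine subspace of dimension $q$. Suppose that the support can be partitioned into $\mathcal M$ sets of diameter at most $r/2$. Train with the cross-entropy loss as in Theorem 1. Then, with probability at least $1-\delta-\mathcal M/n$ over the sample, the initialization and a test point, every perturbation of the test point of size less than $r/2$ is classified correctly. One can always take $\mathcal M\le(C\sqrt q/\Delta)^q$.*

## 3 The Margin of a Plain ReLU Network Survives Unlimited Training

Theorem 1 adapts the depth to the data and covers a finite range of iterations. Both restrictions can be removed at the price of a larger power of $K$.

For a tuple of matrices, write $\|W\|=\max_l\|W_l\|_{\rm op}$. The dual norm $\|G\|_*$ is the sum of the nuclear norms of the $G_l$. A *spectral flow* is the continuous-time form of (1) without momentum. It is an absolutely continuous curve such that, for almost every $t$,
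$$\|\dot W\|\le1\quad\text{and}\quad\langle G,\dot W\rangle=-\|G\|_*$$
for some Clarke subgradient $G$ of $\mathcal L$ at $W(t)$.

**Theorem 2.** *Consider the plain network with any $L\ge2$ and $m\ge C_LK^8(n+d)\log(2n/\delta)$, with either loss. With probability at least $1-\delta$, the following hold.*

*(a) If $\beta\eta\le c_L(1-\mu)/K$, every iterate of (1) with $C_LNK/(\beta\eta)\le t\le c_L/(\eta K^3)$ has margin at least $c_LK^{-3}$.*

*(b) If $\beta\ge C_LNK^4$, every spectral flow from $W^0$ has $\mathcal L\to0$, and for all $t\ge1$,*
$$\text{margin}\ \ge\ \frac{\min_iy_i(f(W(t),x_i)-b)}{2^{L/2}\prod_l\|W_l(t)\|_{\rm op}}\ \ge\ c_LK^{-4}.$$

**Remark 2.** The middle quantity in (b) can be computed from the trained network, so it certifies robustness against every attack. The bound remains valid while the weights diverge, and it passes to every limit direction of the flow.

## 4 Euclidean Steps Lose the Margin with Either Loss

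To isolate the role of the optimizer, replace the second half of (1) by
$$W^{t+1}=W^t+\eta\,M^t/\|M^t\|_F,\tag{2}$$
where $\|\cdot\|_F$ is the Euclidean norm of all parameters. This is gradient descent with momentum and a normalized step length. We add a faint predictive feature to the data, in the spirit of Tsipras et al. (2019) and Ilyas et al. (2019).

**Theorem 3.** *Fix $\mu$ and either loss. Take the network of Theorem 1 for $\Delta=1/4$ and $q=n$, or a plain network of fixed depth $L\ge2$. Let $z_1,\dots,z_n\in\mathbb R^{d-1}$ be any points of norm at most $1/2$ that are pairwise at least $1/4$ apart. Draw independent uniform labels and set*
$$x_i=(z_i,\,a\,y_i),\qquad a=C\,2^{L/2}/\sqrt n .$$
*For large $n$ there are $m,\beta,1/\eta$ and $T$, all polynomial in $n$ and $d$, such that both statements below hold with probability at least $0.9$.*

*(a) After $T$ steps of (1), the margin is at least $c/\sqrt{\log n}$ for the centered network, or $c_L/\log^3n$ for the plain network.*

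*(b) After $T$ steps of (2), all training points are classified correctly. Yet for at least $90\%$ of them, negating the last coordinate reverses the prediction. This perturbation has size $2a=n^{-1/2+o(1)}$.*

**Remark 3.** Such points exist with $d=O(\log n)$. The ratio between the two margins can therefore be exponential in the dimension.

## 5 One Update of Bounded Operator Norm Can Imitate the Nearest-Neighbor Rule

The positive results come from a single statement. For standard Gaussian variables $g,g'$ with correlation $t$, put
$$\kappa(t)=\mathbb E\,\sigma(g)\sigma(g'),\qquad \chi(t)=\Pr(g>0,\,g'>0)=\frac14+\frac{\arcsin t}{2\pi}.$$
For the plain activation, $\kappa(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi$. The centered kernel is obtained by subtracting $1/\pi$ and dividing by $1-1/\pi$. All of these functions have nonnegative Taylor coefficients, and $\kappa(1)=1$, $\kappa'(1)=\lambda$. Define
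$$P(t)=\kappa^{\circ(L-1)}(t)=\sum_kP_kt^k,\qquad Q(t)=\chi(P(t))=\sum_kQ_kt^k .$$

At infinite width, $P$ is the kernel of the features that enter $W_L$. Up to scale, $Q$ is the kernel of the signal that is propagated back to $W_L$. Each of these two vectors contains a copy of $h_0(x)^{\otimes k}$, so a change in $W_L$ can apply a quadratic form to that tensor.

For $k\ge K$, Lemma 1 below writes a smoothed nearest-neighbor rule as a quadratic form of operator norm at most one. What matters is thus the weight that both kernels place on these degrees.

**Proposition 1.** *Take either activation, either loss and any $L\ge2$. Let*
$$0<\gamma\le\frac14\sum_{k\ge K}\sqrt{P_kQ_k}.$$
*For a small absolute constant $c_0$, define*
$$\varepsilon=c_0\gamma^3,\qquad \rho=8^{-4L}\varepsilon,\qquad r_0=\frac{\varepsilon}{4\lambda^{(L-1)/2}}.\tag{3}$$
*Assume that $\beta\eta\le(1-\mu)\gamma/20000$ and*
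$$m\ge C^L\gamma^{-8}(n+d)\log(2n/\delta).\tag{4}$$
*Then, with probability at least $1-\delta$, every iterate of (1) with $8N/(\gamma\beta)\le\eta t\le\rho$ has margin at least $r_0$.*

## 6 Discussion

**The loss and the optimizer.** In Theorem 3, both losses fail under Euclidean steps and both succeed under spectral steps. This agrees with the observation of Nar et al. (2019) that the differential logistic loss alone does not give neural networks a large margin. It also shows that the cross-entropy loss need not be abandoned. We have not analyzed their squared differential loss.

**Low-rank data.** Under spectral descent, low rank helps. The guaranteed margin improves as $q$ decreases, and the algorithm does not need to know the subspace.

**What is not proved.** Our results concern Euclidean perturbations and full-batch gradients, and the constants are far from practical. Theorems 1, 2(a) and 3 describe a phase in which each layer stays near its initial value in operator norm. Only Theorem 2(b) goes beyond that phase. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1 is necessary for this algorithm, and we do not expect the exponents in Theorem 2 to be sharp.

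## Appendix A. Proof of Proposition 1

Write $\nu_i=h_0(x_i)$ and $t_{ij}=\langle\nu_i,\nu_j\rangle\in[0,1]$. The map $h_0$ is 1-Lipschitz, because it is the projection of $(x,1)$ onto the unit ball. Lagrange's identity gives
$$1-t_{ij}^2\ge\|x_i-x_j\|^2/4.\tag{5}$$
Both activations are 2-Lipschitz and satisfy $|\sigma(0)|\le1$.

The first lemma combines randomized smoothing (Cohen et al., 2019) with the coherent-state measurement on symmetric tensors (see Harrow, 2013).

**Lemma 1.** *For every $k\ge K$ there is an operator $J_k$ on $(\mathbb R^{d+1})^{\otimes k}$ with $\|J_k\|_{\rm op}\le1$ and $y_i\langle\nu_i^{\otimes k},J_k\nu_i^{\otimes k}\rangle\ge\frac12$ for all $i$.*

*Proof.* Let $z$ be a standard complex Gaussian vector in $\mathbb C^{d+1}$. Let $Y(z)$ be the label of the first index $j$ that maximizes $|\langle z,\nu_j\rangle|$. With $Z=z^{\otimes k}$, set
$$J_k=\frac1{k!}\operatorname{Re}\,\mathbb E\big[Y(z)\,ZZ^*\big].$$
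By Wick's formula, $\mathbb E ZZ^*/k!$ is the orthogonal projection onto symmetric tensors. Hence $|v^\top J_kv|\le\|v\|^2$ for real $v$. Since $J_k$ is symmetric, its norm is at most one.

Fix $i$ and put $w=\langle z,\nu_i\rangle$. Then $\langle\nu_i^{\otimes k},J_k\nu_i^{\otimes k}\rangle=\tilde{\mathbb E}\,Y(z)$, where $\tilde{\mathbb E}$ refers to the Gaussian law tilted by the density $|w|^{2k}/k!$. Under this law $\tilde{\mathbb E}|w|^{-2}=1/k$. The part of $z$ orthogonal to $\nu_i$ remains standard Gaussian and independent of $w$.

For $y_j\ne y_i$, write $\nu_j=\cos\theta_j\,\nu_i+\sin\theta_j\,e_j$ with a unit vector $e_j\perp\nu_i$ and $\theta_j\in(0,\pi/2]$. By (5), $\sin\theta_j\ge\Delta/2$. If $Y(z)\ne y_i$, then $|\langle z,\nu_j\rangle|\ge|w|$ for one such $j$, and so
$$|\langle z,e_j\rangle|\ge|w|\,\frac{1-\cos\theta_j}{\sin\theta_j}\ge\frac{|w|\Delta}4 .$$

Let $X=\max_j|\langle z,e_j\rangle|^2$. It is a maximum of at most $n$ exponential variables of mean one, so $\mathbb EX\le1+\log n$. The $e_j$ lie in a space of dimension at most $q$, so also $\mathbb EX\le q$. Markov's inequality for $X/|w|^2$ now gives
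$$\tilde{\Pr}\big(Y(z)\ne y_i\big)\le\frac{16D}{\Delta^2k}\le\frac14 .\qquad\blacksquare$$

In the Hilbert space $\mathcal F=\bigoplus_{k\ge0}(\mathbb R^{d+1})^{\otimes k}$, define
$$H_i=\bigoplus_k\sqrt{P_k}\,\nu_i^{\otimes k},\qquad U_i=\bigoplus_k\sqrt{Q_k}\,\nu_i^{\otimes k}.$$
Their Gram matrices are $P(t_{ij})$ and $Q(t_{ij})$. Let $J$ act as $J_k$ in each degree $k\ge K$ and as zero in lower degrees. Then
$$\|J\|_{\rm op}\le1,\qquad y_i\langle U_i,JH_i\rangle\ge2\gamma\quad\text{for all }i.\tag{6}$$
The next two lemmas carry (6) over to the finite network.

**Lemma 2.** *Suppose that the Gram matrices of $v_1,\dots,v_n$ and $v_1',\dots,v_n'$ differ by at most $\xi$ in every entry. Then the two spans embed isometrically in one Euclidean space so that $\|v_i-v_i'\|\le2(\xi\sqrt n)^{1/2}$ for all $i$. In particular, some linear contraction $R$ satisfies $\|Rv_i-v_i'\|\le2(\xi\sqrt n)^{1/2}$.*

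*Proof.* Let $A=A_+-A_-$ be the first Gram matrix minus the second, split into positive and negative parts. Then $(A_\pm)_{ii}\le|A|_{ii}\le\sqrt{(A^2)_{ii}}\le\xi\sqrt n$.

Choose vectors $p_i^\pm$ with Gram matrices $A_\pm$. The families $(v_i,p_i^-)$ and $(v_i',p_i^+)$ have equal Gram matrices. After padding with zeros, an orthogonal map takes the first family to the second. It takes $(v_i,0)$ to within $\|p_i^-\|+\|p_i^+\|$ of $(v_i',0)$. Composing it with orthogonal projections gives $R$. $\blacksquare$

Let $\Phi_i=\nabla f(W^0,x_i)$. We identify a matrix $V\in\mathbb R^{m\times m}$ with the tuple that has $V$ in layer $L$ and zeros elsewhere.

**Lemma 3.** *Take any $n$ points in the unit ball and any $\gamma\in(0,1]$, and assume (3) and (4). With probability at least $1-\delta$:*

*(i) For every operator $J$ on $\mathcal F$ of norm at most one, there is a matrix $V$ with $\|V\|_{\rm op}\le1$, $\operatorname{rank}V\le\operatorname{rank}J$, and $|\tau\langle\Phi_i,V\rangle-\langle U_i,JH_i\rangle|\le\gamma$ for all $i$.*

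*(ii) For all $i$ we have $\|\Phi_i\|_*\le19$. Whenever $\|W-W^0\|\le\rho$ and $\|x-x_i\|\le r_0$,*
$$\|\nabla f(W,x)-\Phi_i\|_*\le\omega:=\gamma/100 .$$

*Proof.* A superscript $0$ refers to the initial weights. Put
$$u(W,x)=W_{L+1}^\top\odot\sigma'(\sqrt m\,W_Lh_{L-1}).$$
The gradients of $f$ with respect to $W_{L+1}$, $W_L$ and $h_{L-1}$ are $h_L^\top$, $uh_{L-1}^\top$ and $W_L^\top u$. The symmetric initialization gives $(W_L^0)^\top u^0(x)=0$ for every $x$. Thus $\Phi_i$ vanishes in the layers below $L$.

The standard bound on Gaussian matrices gives $\|W^0\|\le3$, except with probability $Le^{-cm}$. Condition (4) makes this probability, and all the failure probabilities below, sum to at most $\delta$.

*Step 1: Gram matrices.* Set $\zeta=\gamma^2/25$ and $\xi=\zeta^2/(4\sqrt n)$. For $l<L$, conditionally on the earlier layers, $\langle h_l^0(x_i),h_l^0(x_j)\rangle$ is an average of $m$ independent copies of $\sigma(g)\sigma(g')$. The covariance of $(g,g')$ is given by the Gram matrix of layer $l-1$.

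While the variances lie in $[\frac12,2]$, these products are uniformly subexponential. Their mean is also a $C$-Lipschitz function of the covariance entries. This follows from the homogeneity of $z_+$ and the fact that the plain $\kappa$ is 1-Lipschitz. Bernstein's inequality and induction on $l$ give, for all $i,j$ and $l<L$,
$$\big|\langle h_l^0(x_i),h_l^0(x_j)\rangle-\kappa^{\circ l}(t_{ij})\big|\le C^L\sqrt{\log(2n/\delta)/m}\le\xi .$$
In particular, $\|h_l^0(x_i)\|\in[\frac34,\frac54]$.

*Step 2: proof of (i).* Abbreviate $\bar h_i=h_{L-1}^0(x_i)$ and $\bar u_i=\tau u^0(x_i)$. Lemma 2 places the $\bar h_i$ and the $H_i$ in a common Euclidean space with $\|\bar h_i-H_i\|\le\zeta$. It also gives a contraction $R'$ with $\|R'\bar h_i-H_i\|\le\zeta$.

Let $g$ be standard Gaussian in this space, and regard $I(v)=\mathbf 1\{\langle g,v\rangle>0\}$ as an element of $L^2$. Then $\|I(v)-I(v')\|^2$ is the angle between $v$ and $v'$ divided by $\pi$. Hence $\|I(\bar h_i)-I(H_i)\|\le\sqrt\zeta$.

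The vectors $I(H_i)$ have the same Gram matrix as the $U_i$. By Hoeffding's inequality over the $m/2$ independent rows of $W_L^0$, the Gram matrix of the $\bar u_i$ is entrywise within $\xi$ of that of the $I(\bar h_i)$. Apply Lemma 2 again, and then project onto the span of the $I(H_i)$. This gives a contraction $R$ with $\|R\bar u_i-U_i\|\le\zeta+\sqrt\zeta$.

Take $V=R^\top JR'$. Then $\tau\langle\Phi_i,V\rangle=\langle R\bar u_i,JR'\bar h_i\rangle$, which is within $2(\zeta+\sqrt\zeta)+\zeta\le\gamma$ of $\langle U_i,JH_i\rangle$.

*Step 3: stability of the features.* Put $\varepsilon_1=8^{-3L}\varepsilon$. In each ball $B(x_i,r_0)$ choose a net that contains $x_i$ and has mesh $6^{-L}\varepsilon_1/2$. The logarithm of its size is at most $Cd(L+\log(1/\gamma))$.

For a centered Gaussian pair, the inequality $(g_+-g'_+)^2+(g_--g'_-)^2\le(g-g')^2$ and symmetry give
$$\mathbb E(\sigma(g)-\sigma(g'))^2\le\lambda\,\mathbb E(g-g')^2 .$$
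Moreover, $(\sigma(g)-\sigma(g'))^2\le4(g-g')^2$. By Bernstein's inequality, each layer $l<L$ therefore multiplies the squared distance of a fixed pair by at most $\lambda(1+1/L)$, except with probability $e^{-cm/L^2}$. A union bound gives, for all net points $p$ of $B(x_i,r_0)$ and all $l<L$,
$$\|h_l^0(p)-h_l^0(x_i)\|\le2\lambda^{(L-1)/2}r_0=\varepsilon/2 .$$

Now take $x\in B(x_i,r_0)$, its nearest net point $p$, and $\|W-W^0\|\le\rho$. Since $h_l^0$ is $6^l$-Lipschitz, $\|h_l^0(x)-h_l^0(p)\|\le\varepsilon_1/2$. With $c_0\le1/4$, this gives $\|h_l^0(x)\|\le3/2$.

The errors $E_l=\|h_l(W,x)-h_l^0(x)\|$ satisfy $E_0=0$ and $E_l\le8E_{l-1}+3\rho$. Thus $E_l\le8^L\rho/2=\varepsilon_1/2$. For all $l<L$ we obtain
$$\|h_l(W,x)-h_l^0(p)\|\le\varepsilon_1,\qquad\|h_l(W,x)-h_l^0(x_i)\|\le\varepsilon.\tag{7}$$
All the vectors in (7) have norms in $[\frac12,\frac32]$.

*Step 4: stability of the gradient.* Let $p$ be any net point and $s\in\{\varepsilon,\varepsilon_1\}$. Given the earlier layers, each coordinate of $\sqrt m\,W_L^0h_{L-1}^0(p)$ lies in $[-s^{2/3},s^{2/3}]$ with probability at most $2s^{2/3}$. By Hoeffding's inequality, at most $3s^{2/3}m$ coordinates do so, except with probability $e^{-ms^{4/3}}$. Take a union bound over $p$ and $s$.

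Suppose that $\|h_{L-1}(W,x)-h_{L-1}^0(p)\|\le s$. The two vectors of preactivations in layer $L$ then differ by at most $5s\sqrt m$ in norm. So at most $25s^{2/3}m$ coordinates move by $s^{2/3}$ or more, and $\sigma'$ changes in at most $28s^{2/3}m$ coordinates. Consequently,
$$\|u(W,x)-u^0(p)\|\le2\rho+2\sqrt{28}\,s^{1/3}\le13s^{1/3}.\tag{8}$$

Apply (8) with $p=x_i$ and $s=\varepsilon$. Together with (7), it shows that the gradients in layers $L$ and $L+1$ are within $C\varepsilon^{1/3}$ of those of $\Phi_i$ in nuclear norm.

Apply (8) again, with the net point nearest to $x$ and $s=\varepsilon_1$. Since $(W_L^0)^\top u^0(p)=0$, we get $\|W_L^\top u\|\le54\cdot8^{-L}\varepsilon^{1/3}$. The gradient in a layer $l<L$ has rank at most one and norm at most $3\cdot8^{L-1-l}\|W_L^\top u\|$. These layers contribute at most $C\varepsilon^{1/3}$ in total.

For small $c_0$, the sum over all layers is at most $\gamma/100$. Finally, $\|\Phi_i\|_*=\|u^0(x_i)\|\,\|\bar h_i\|+\|h_L^0(x_i)\|\le3+10$. $\blacksquare$

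Along a segment in parameter space, every preactivation is piecewise polynomial. Back-propagation therefore gives the true derivative of $f$ at all but finitely many points of the segment. Integrating (ii) yields
$$|f(W',x)-f(W,x)-\langle\Phi_i,W'-W\rangle|\le\omega\|W'-W\|\tag{9}$$
for $W,W'$ within $\rho$ of $W^0$ and $\|x-x_i\|\le r_0$.

Define the weights and the soft margin
$$\alpha_e=\frac1{1+e^{\beta s_e}},\qquad A(W)=-\frac1\beta\log\big(e^{\mathcal L(W)}-1\big).$$
If $\ell_e$ is the $e$-th term of the loss, then $e^{\ell_e}-1=e^{-\beta s_e}$ and $\alpha_e=1-e^{-\ell_e}$. It follows that
$$\min_es_e\ge A,\qquad\sum_e\alpha_e\ge1-e^{-\mathcal L},\qquad A(W^0)\ge-N/\beta.\tag{10}$$

**Lemma 4.** *Assume the conclusion of Lemma 3(ii), and let $V$ satisfy $\|V\|\le1$ and $y_i\langle\Phi_i,V\rangle\ge\gamma$ for all $i$. Let $M^t$ be as in (1), and let $W^{t+1}=W^t+\eta O^t$, where $\|O^t\|\le1$ and $\langle M^t,O^t\rangle\ge\frac12\langle M^t,V\rangle$. If $\beta\eta\le(1-\mu)\gamma/20000$, then*
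$$\min_es_e(W^t)\ge\gamma\eta t/8\qquad\text{whenever}\quad 8N/(\gamma\beta)\le\eta t\le\rho .$$

*Proof.* All iterates in question lie within $\rho$ of $W^0$. Let $\Psi_e=\nabla s_e(W^0)$. For both losses,
$$\langle\Psi_e,V\rangle\ge\gamma,\qquad\|\Psi_e\|_*\le19,\qquad\|\nabla s_e(W^t)-\Psi_e\|_*\le\omega .$$
One step changes $\beta s_e$, and hence $\log\alpha_e$, by at most $\vartheta=20\beta\eta\le(1-\mu)\gamma/1000$.

Let $\bar\alpha_e=\sum_{j\le t}\mu^{t-j}\alpha_e^j$. Let $\pi$ and $\bar\pi$ be the probability vectors proportional to $\alpha^t$ and $\bar\alpha$. The tuple $M^t/(\beta\sum_e\bar\alpha_e)$ is within $\omega$ of $\sum_e\bar\pi_e\Psi_e$ in $\|\cdot\|_*$. Therefore
$$\sum_e\bar\pi_e\langle\Psi_e,O^t\rangle\ge\tfrac12(\gamma-\omega)-\omega .$$

Each ratio $\bar\alpha_e/\alpha_e^t$ lies between $\sum_{j\le t}(\mu e^{-\vartheta})^j$ and $\sum_{j\le t}(\mu e^{\vartheta})^j$. The quotient of these two sums is at most
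$$\frac{1-\mu e^{-\vartheta}}{1-\mu e^\vartheta}\le1+\frac{6\vartheta}{1-\mu}.$$
So $\|\pi-\bar\pi\|_1\le6\vartheta/(1-\mu)$. Using (9), we find
$$\sum_e\pi_e\big(s_e(W^{t+1})-s_e(W^t)\big)\ge\eta\Big(\frac\gamma2-\frac{5\omega}2-\frac{120\vartheta}{1-\mu}\Big).$$

The function $\ell(z)=\log(1+e^{-z})$ satisfies $\ell(z+v)\le\ell(z)-|\ell'(z)|(v-v^2)$ for $|v|\le\frac12$. Since $\vartheta^2=20\beta\eta\vartheta$,
$$\mathcal L(W^{t+1})-\mathcal L(W^t)\le-\beta\eta\Big(\frac\gamma2-\frac{5\omega}2-\frac{140\vartheta}{1-\mu}\Big)\sum_e\alpha_e^t\le-\frac{\beta\eta\gamma}4\big(1-e^{-\mathcal L(W^t)}\big).$$

The function $v\mapsto\log(e^v-1)$ is concave, with derivative $1/(1-e^{-v})$. So each step raises $A$ by at least $\eta\gamma/4$. By (10), $\min_es_e(W^t)\ge\gamma\eta t/4-N/\beta\ge\gamma\eta t/8$. $\blacksquare$

**Proof of Proposition 1.** By (6), Lemma 3(i) and $\tau\le1$, there is a matrix $V$ as required in Lemma 4. The Muon step satisfies $\langle M^t,O^t\rangle=\|M^t\|_*\ge|\langle M^t,V\rangle|$. Hence
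$$y_i(f(W^t,x_i)-b)\ge\gamma\eta t/8 .$$
Let $\|x-x_i\|\le r_0$. Apply (9) between $W^0$ and $W^t$, once at $x$ and once at $x_i$. Since $f(W^0,\cdot)\equiv0$,
$$|f(W^t,x)-f(W^t,x_i)|\le2\omega\eta t=\gamma\eta t/50 .$$
So $x$ receives the label $y_i$. $\blacksquare$

## Appendix B. Proof of Theorem 1 and Corollary 1

Write $\kappa(t)=\sum_kp_kt^k$. For the plain activation, $p_0=1/\pi$, $p_1=1/2$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. For both activations it follows that $p_k\asymp k^{-5/2}$ for even $k\ge2$, and that $p_k=0$ for odd $k\ge3$.

**Proof of Theorem 1.** Let $Z_l$ be the Galton–Watson process with offspring law $(p_k)$ and $Z_0=1$. Then $P_k=\Pr(Z_{L-1}=k)$. For the centered activation, the offspring mean is $\lambda>1$ and $\sum_kp_k\,k\log k<\infty$.

Under these two conditions, the theorem of Kesten and Stigum (1966) says that $Z_l/\lambda^l$ converges almost surely to a variable of mean one. Hence $\liminf_l\Pr(Z_l\ge\lambda^l/2)>0$. Each of these probabilities is positive because $\mathbb EZ_l=\lambda^l$, so their infimum is positive.

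Since $\lambda^{L-1}\ge2K$, we get $\sum_{k\ge K}P_k\ge c$. The linear term of $\chi$ gives $Q_k\ge P_k/(2\pi)$. Thus Proposition 1 applies with an absolute constant $\gamma$.

Finally, $K\ge16$ and $L=O(\log K)$. So (4) follows from the assumed width, and $\rho\ge K^{-C}$. As $\lambda^{L-1}\le3K$, the margin is at least $r_0\ge c/\sqrt K\ge c'\Delta/\sqrt D$. $\blacksquare$

**Proof of Corollary 1.** We may assume $r<\Delta$, so that each set of the partition carries a single label. If these sets have masses $w_j$, the test point falls in a set with no training point with probability $\sum_jw_j(1-w_j)^n\le\mathcal M/n$. Otherwise it is within $r/2$ of a training point with the same label, and Theorem 1 applies. The bound on $\mathcal M$ is the volume bound for a $q$-dimensional ball. $\blacksquare$

## Appendix C. Proof of Theorem 2

**Part (a).** Since $p_1=1/2$, we have $P_k\ge2^{-(L-2)}p_k\ge c_Lk^{-5/2}$ for even $k\ge2$.

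Let $S_j$ be a sum of $j$ independent variables with law $(P_k)$. This law has mean one, and $P_0,P_1>0$. We have $Q_k=\sum_j\chi_j\Pr(S_j=k)$, where the Taylor coefficients of $\chi$ satisfy $\chi_j\ge cj^{-3/2}$ for odd $j$. Because $\Pr(S_{j+1}=k)\ge P_0\Pr(S_j=k)$, the odd indices control the even ones, and
$$Q_k\ge c_Lk^{-3/2}\sum_{j\le2k}\Pr(S_j=k).$$

The discrete renewal theorem says that, for an aperiodic law on the nonnegative integers, $\sum_j\Pr(S_j=k)$ tends to the reciprocal of the mean as $k\to\infty$. Here the limit is one. The terms with $j>2k$ contribute at most $\sum_{j>2k}\Pr(S_j<j/2)$, which tends to zero by Chernoff's bound. Hence $Q_k\ge c_Lk^{-3/2}$ for all sufficiently large $k$.

Summing $k^{-2}$ over large even $k\ge K$ gives $\sum_{k\ge K}\sqrt{P_kQ_k}\ge c_L/K$. Proposition 1, with $\gamma=c_L/K$ and $\lambda=1$, proves (a).

**Part (b).** Keep this $\gamma$, and the matrix $V$ from the proof of Proposition 1. We use three standard facts about Clarke subgradients.

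- Every subgradient of $\mathcal L$ has the form $G=-\beta\sum_e\alpha_eG_e$, where $G_e$ is a subgradient of $s_e$.
- Since $\mathcal L$ is locally Lipschitz and definable in an o-minimal structure, $\frac d{dt}\mathcal L=\langle G,\dot W\rangle$ for all subgradients $G$ at almost every $t$ (Davis et al., 2020).
- Since $s_e$ is positively homogeneous of degree $L+1$, we have $\langle G_e,W\rangle=(L+1)s_e$ (Lyu and Li, 2020).

Along the flow, the second fact gives
$$\dot A=\frac{\|G\|_*}{\beta(1-e^{-\mathcal L})}\ge0 .$$

For $t<\rho$, inequality (9) implies $\|G_e-\Psi_e\|_*\le\omega$. Thus $\|G\|_*\ge-\langle G,V\rangle\ge\beta(\gamma-\omega)\sum_e\alpha_e$, and (10) gives $\dot A\ge\gamma/2$. The assumption on $\beta$ ensures $N/\beta\le\gamma\rho/4$. At time $\rho<1$ we therefore have $A\ge\gamma\rho/4$ and $\|W\|\le4$.

For $t\ge\rho$ we follow the monotonicity argument of Lyu and Li (2020) and Tsilivis et al. (2025). By homogeneity and (10),
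$$\|G\|_*\|W\|\ge-\langle G,W\rangle\ge\beta(L+1)A\,(1-e^{-\mathcal L}).$$
So $\frac d{dt}\log A\ge(L+1)/\|W\|$, whereas $\frac d{dt}\log\|W\|\le1/\|W\|$. The ratio $A/\|W\|^{L+1}$ is therefore nondecreasing, and it stays at least $\gamma\rho/4^{L+2}\ge c_LK^{-4}$.

The function $f(W,\cdot)$ has Lipschitz constant at most $2^{L/2}\prod_l\|W_l\|_{\rm op}\le2^{L/2}\|W\|^{L+1}$. This proves both inequalities in (b). Lastly, $\|W\|\le3+t$ forces $A\to\infty$, which means that $\mathcal L\to0$. $\blacksquare$

## Appendix D. Proof of Theorem 3

Put $\gamma'=10^6/\sqrt n$ and $a=4\cdot2^{L/2}\gamma'$. For both networks, $2^L$ is at most a power of $\log n$. For large $n$, therefore, $a\le1/2$, and $\gamma'$ is smaller than the value $\gamma$ used in Appendix B or C.

Let $\rho'$ be given by (3) with $\gamma'$ in place of $\gamma$. Fix the product $\beta\eta=(1-\mu)\gamma'/20000$. Then set
$$T=\lceil8n^2/(\gamma'\beta\eta)\rceil,\qquad\eta=\rho'/T .$$
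Choose $m$ to satisfy (4) for $2n$ points, accuracy $\gamma'$ and $\delta=0.01$. All these quantities are polynomially bounded. Both labels occur except with probability $2^{1-n}$.

**Part (a).** The hypotheses of Proposition 1 hold with the value $\gamma$ and $t=T$. So (a) holds with probability at least $0.99$.

**Part (b).** Apply Lemma 3 with accuracy $\gamma'$ to the $2n$ points $(z_i,\pm a)$, and condition on its event. This event does not depend on the labels. Write $\Phi_i^\pm$ for the initial gradients at these points.

Let $J$ be the rank-one operator on $\mathcal F$ that reads the $d$-th coordinate of the degree-one component and writes it into the degree-zero component. Since $Q_0\ge1/4$ and $P_1\ge2^{-(L-1)}$, every training point satisfies
$$y_i\langle U_i,JH_i\rangle\ge\sqrt{Q_0P_1}\,a/\sqrt2\ge2\gamma'.$$
Lemma 3(i) gives a matrix $V$ of rank at most one with $y_i\langle\Phi_i,V\rangle\ge\gamma'$. Thus $\|V\|_F\le1$, and the Euclidean step (2) meets the conditions of Lemma 4. After $T$ steps,
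$$y_i(f(W^T,x_i)-b)\ge\gamma'\rho'/8\quad\text{for all }i.$$

Set $w=(W^T-W^0)/\rho'$ and $b'=b/\rho'$. Then $\|w\|_F\le1$ and $|b'|\le20$. For $s\in\{\pm1\}$, define
$$g_i^s=s\big(\langle\Phi_i^s,w\rangle-b'\big).$$
By (9), this number is within $\gamma'/100$ of $s\big(f(W^T,(z_i,sa))-b\big)/\rho'$.

Call an index $i$ *resistant* if negating the last coordinate of $x_i$ does not strictly reverse the prediction. If $y_i=s$, then $g_i^s\ge\gamma'/10$. If $y_i=-s$ and $i$ is resistant, then $g_i^s\le\gamma'/20$.

Let $\psi$ equal $1$ below $\gamma'/20$, equal $0$ above $\gamma'/10$, and be linear in between. The number of resistant indices with $y_i=-s$ is at most
$$\sup_{\|w\|_F\le1,\ |b'|\le20}\ \sum_i(-sy_i)\,\psi\big(s(\langle\Phi_i^s,w\rangle-b')\big).$$

The vectors $\Phi_i^s$ are independent of the labels and have Euclidean norm at most $20$. The function $\psi$ is $(20/\gamma')$-Lipschitz. By the contraction inequality for Rademacher averages, the expectation of the supremum is at most $(20/\gamma')\cdot40\sqrt n=0.0008\,n$.

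Summing over $s$ and applying Markov's inequality, more than $n/10$ indices are resistant with probability at most $0.016$. All the failure probabilities together are below $0.1$. $\blacksquare$
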